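# Optimal convergence thresholds for iterative perturbation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative perturbation theory (IPT) computes eigenvectors of $M=D+\Delta$, where $D$ is diagonal with distinct entries, by iterating a quadratic map. Kenmoe, Kriemann, Smerlak and Zadorin proved that it converges when $\|G\|\|\Delta\|<3-2\sqrt2\approx0.17$, where $G$ is the matrix of inverse gaps of $D$. We determine the best constant in this condition. It is $1/2$ for complex matrices, and $\sqrt3/2$ for real symmetric matrices when $D$ is the diagonal of $M$. We also give conditions in terms of the distance $\gamma_i$ from $D_{ii}$ to the other diagonal entries. The iteration for the $i$-th eigenvector converges to a stable fixed point if $\|\Delta\|<\gamma_i/2$, or if $M$ is real symmetric, $D$ is real, $\Delta_{ii}=0$ and $\|\Delta\|<2\gamma_i/3$. These two constants are also optimal, the first one for every $D$. All the convergence results come with explicit linear rates.

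## 1. Introduction

How far from diagonal can a matrix be before a perturbative eigenvalue iteration fails? We study this question for iterative perturbation theory (IPT), the algorithm of Kenmoe, Kriemann, Smerlak and Zadorin [1]. Given $M=D+\Delta$ with $D$ diagonal, IPT starts from the identity and iterates a quadratic map $F$ whose fixed points are matrices of eigenvectors. The main theorem of [1] states that, if
$$\|G\|\|\Delta\|<3-2\sqrt2, \tag{1.1}$$
the iterates converge to an asymptotically stable fixed point, unique within distance $\sqrt2$ of the identity. Here $G$ is the matrix of inverse gaps of $D$. The same constant appears in [2], which asks for sharper results, and in the later paper [3].

Earlier work is of two kinds. The first concerns iterations. The single-vector form of IPT is the fixed point scheme of spectral refinement [4, §11]. Its convergence is known under a condition that is met when $\|\Delta\|<\gamma_i/4$, where $\gamma_i$ is the gap around the unperturbed eigenvalue. To our knowledge, this is the best constant available for IPT. The Riccati iterations of [5, 6, 7] are related, but solve a linear system with the perturbed blocks at each step.

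The second kind concerns the eigenvectors themselves. For $\|\Delta\|<\gamma_i/2$ the Rayleigh–Schrödinger (RS) series converges [8], and Karow and Kressner [9] bound the perturbed eigenvector. Bounds for perturbations with zero diagonal are given in [10]. None of these results shows that IPT converges.

We prove three convergence theorems, each with an optimal constant.

First, for arbitrary complex matrices, the $i$-th column of IPT converges when $\|\Delta\|<\gamma_i/2$ (Theorem 4.1). Thus (1.1) can be replaced by $\|G\|\|\Delta\|<1/2$. The theorem also allows the entries of $\Delta$ to be weighted by the gaps. Its proof combines the quadratic estimate used in [9] with the holomorphic contraction argument of Earle and Hamilton [11].

Second, and this is our main result, suppose that $M$ is real symmetric and $D$ is its diagonal. Then (1.1) can be replaced by
$$\|G\|\|\Delta\|<\sqrt3/2$$
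(Theorem 4.2). The value $\sqrt3/2$ was found in [1] as the bifurcation point of one $2\times2$ example. We show that this example is the worst case in every dimension. In this range the RS series can diverge, and so can IPT for non-symmetric perturbations of the same norm. We therefore work over the reals and construct a Riemannian metric that the iteration contracts.

Third, for real symmetric matrices with $\Delta_{ii}=0$, the $i$-th column converges when $\|\Delta\|<2\gamma_i/3$ (Theorem 4.3). This is the better condition when many diagonal entries lie at comparable distances from $D_{ii}$.

Sections 2 and 3 set up the iteration. Section 4 proves the three theorems, shows that the limit has full rank, and gives the examples that establish optimality. Section 5 applies the results to the test matrices of [1], and Section 6 lists what remains open. Three elementary inequalities are proved in Appendix A.

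## 2. Definitions and notations

Vectors are written in bold, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, with $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A scalar added to a matrix stands for that multiple of $I$.

Throughout, $M=D+\Delta$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ has pairwise distinct entries. The inverse gaps matrix has entries $G_{jk}=(d_j-d_k)^{-1}$ for $j\ne k$ and $G_{jj}=0$. Let $\mathbf g_i$ be its $i$-th column and let $\gamma_i=\min_{j\ne i}|d_j-d_i|$. Then
$$1/\gamma_i\le\|\mathbf g_i\|\le\|G\|. \tag{2.1}$$

IPT is the iteration $Z^{(k+1)}=F(Z^{(k)})$, $Z^{(0)}=I$, where the $i$-th column of $F(Z)$ is obtained from the $i$-th column $\mathbf z$ of $Z$ by
$$\mathbf f_i(\mathbf z)=\mathbf e_i+\mathbf g_i\circ\big((\Delta\mathbf z)_i\,\mathbf z-\Delta\mathbf z\big).$$

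**Definition 2.1.** A fixed point is *stable with rate $\theta$*, where $\theta<1$, if the Jacobian there has spectral radius at most $\theta$.

Such a point is asymptotically stable. If the map and the point are real, stability holds under complex perturbations too, because the Jacobian is the same matrix.

## 3. Eigenvectors as fixed points

The columns evolve independently, so we fix $i$. Put
$$X=\{\mathbf x\in\mathbb C^n:x_i=0\},\qquad S=\operatorname{diag}(\mathbf g_i),\qquad A=D-d_i.$$
On $X$ the matrices $S$ and $A$ are mutually inverse. For $\mathbf x\in X$ write
$$\mathbf z=\mathbf e_i+\mathbf x,\qquad \lambda=(\Delta\mathbf z)_i,\qquad \mathbf w(\mathbf x)=(\lambda-\Delta)\mathbf z,\qquad \mathbf h(\mathbf x)=S\mathbf w(\mathbf x).$$
Then $\mathbf w(\mathbf x)\in X$ and $\mathbf f_i(\mathbf z)=\mathbf e_i+\mathbf h(\mathbf x)$. The $i$-th column of $Z^{(k)}$ is $\mathbf e_i+\mathbf x^{(k)}$, where $\mathbf x^{(k)}=\mathbf h^k(0)$.

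Multiplying $D$ and $\Delta$ by the same nonzero constant does not change $\mathbf h$. In the convergence proofs we exclude the trivial case $\Delta=0$.

Quantities evaluated at a fixed point $\mathbf x^*$ carry a star. Direct computation gives, for $\mathbf x,\mathbf y\in X$,
$$\mathbf w(\mathbf x)-\mathbf w(\mathbf x^*)=(\lambda-\Delta)(\mathbf x-\mathbf x^*)+(\lambda-\lambda^*)\mathbf z^*, \tag{3.1}$$
$$\mathbf w'(\mathbf x)\mathbf y=(\lambda-\Delta)\mathbf y+(\Delta\mathbf y)_i\,\mathbf z. \tag{3.2}$$

**Lemma 3.1.** *If $\mathbf h(\mathbf x^*)=\mathbf x^*$, then $\mathbf z^*$ is an eigenvector of $M$ with eigenvalue $\mu=d_i+\lambda^*$. If $1$ is not an eigenvalue of $\mathbf h'(\mathbf x^*)$, then $\mu$ is algebraically simple.*

*Proof.* The fixed point equation reads $A\mathbf z^*=(\lambda^*-\Delta)\mathbf z^*$, which is $M\mathbf z^*=\mu\mathbf z^*$. For $\mathbf y\in X$, (3.2) gives
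$$(M-\mu)\mathbf y=(\Delta\mathbf y)_i\,\mathbf z^*+A\big(I-\mathbf h'(\mathbf x^*)\big)\mathbf y .$$
So $M-\mu$ is block triangular on $\mathbb C\mathbf z^*\oplus X$. Its diagonal blocks are $0$ and the invertible map $A(I-\mathbf h'(\mathbf x^*))$. ∎

The last terms of (3.1) and (3.2) can be removed by a projection, at a cost given by the next lemma.

**Lemma 3.2.** *Let $\Pi$ be the orthogonal projector onto $\mathbf z^\perp$. Then $\|\mathbf v\|^2\le\|\mathbf z\|^2\|\Pi\mathbf v\|^2$ for all $\mathbf v\in X$.*

*Proof.* We have $\|\Pi\mathbf v\|^2=\|\mathbf v\|^2-|\langle\mathbf x,\mathbf v\rangle|^2/(1+\|\mathbf x\|^2)\ge\|\mathbf v\|^2/(1+\|\mathbf x\|^2)$. ∎

## 4. Convergence and divergence

### 4.1. A sufficient condition for arbitrary matrices

Call a positive diagonal matrix $W$ *admissible* for $i$ if $W_{ii}=1$ and $\gamma_i|G_{ji}|\le W_{jj}^2\le1$ for $j\ne i$. The choice $W=I$ is always admissible.

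**Theorem 4.1.** *Let $D$ and $\Delta$ be complex and let $W$ be admissible for $i$. Suppose that*
$$\theta=\frac{2\|W\Delta W\|}{\gamma_i}<1,\qquad\text{and put}\quad r=\frac{\theta}{1+\sqrt{1-\theta^2}} .$$
*Then $\mathbf h$ has a fixed point $\mathbf x^*$ with $\|W^{-1}\mathbf x^*\|\le r$, stable with rate $\theta$. It attracts every $\mathbf x\in X$ with $\|W^{-1}\mathbf x\|<1/r$, and*
$$\|\mathbf x^{(k)}-\mathbf x^*\|\le\theta^k\operatorname{artanh}r .$$

*Proof.* Substitute $\mathbf x=W\boldsymbol\xi$, and let $\tilde{\mathbf h}(\boldsymbol\xi)=W^{-1}\mathbf h(W\boldsymbol\xi)$. Write $\mathbf u=W\Delta W(\mathbf e_i+\boldsymbol\xi)$ as $u_i\mathbf e_i+\mathbf u'$ with $\mathbf u'\in X$. Then $\lambda=u_i$ and
$$\tilde{\mathbf h}(\boldsymbol\xi)=SW^{-2}\big(u_iW^2\boldsymbol\xi-\mathbf u'\big).$$
Admissibility gives $\|SW^{-2}\|\le1/\gamma_i$ and $\|W\|\le1$. Also
$$|u_i|\|\boldsymbol\xi\|+\|\mathbf u'\|\le(1+\|\boldsymbol\xi\|^2)^{1/2}\|\mathbf u\|\le\|W\Delta W\|(1+\|\boldsymbol\xi\|^2).$$
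Hence
$$\|\tilde{\mathbf h}(\boldsymbol\xi)\|\le q(\|\boldsymbol\xi\|),\qquad q(t)=\tfrac\theta2(1+t^2). \tag{4.1}$$
The function $q$ is increasing on $[0,\infty)$, its fixed points are $r$ and $1/r$, and $q^k(t)\to r$ for $0\le t<1/r$. So the closed ball of radius $r$ is invariant. Moreover, every orbit starting in the open ball of radius $1/r$ enters the open unit ball $\mathbb B$ of $X$.

Equip $\mathbb B$ with the hyperbolic metric
$$|\mathbf v|_{\boldsymbol\xi}^2=\frac{\|\mathbf v\|^2}{1-\|\boldsymbol\xi\|^2}+\frac{|\langle\boldsymbol\xi,\mathbf v\rangle|^2}{(1-\|\boldsymbol\xi\|^2)^2}.$$
This metric is complete and dominates the Euclidean one, and the distance from $0$ to $\boldsymbol\xi$ is $\operatorname{artanh}\|\boldsymbol\xi\|$. By the Schwarz–Pick lemma for the ball [12, §8.1], no holomorphic map $\mathbb B\to\mathbb B$ increases it.

By (4.1), $\tilde{\mathbf h}/\theta$ is such a map. The formula for the metric shows that $|\theta\mathbf v|_{\theta\boldsymbol\xi}\le\theta|\mathbf v|_{\boldsymbol\xi}$. Therefore $\tilde{\mathbf h}$ contracts the metric by the factor $\theta$.

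Banach's theorem gives a fixed point $\boldsymbol\xi^*$ that attracts all of $\mathbb B$. It is the limit of the orbit of $0$, so $\|\boldsymbol\xi^*\|\le r$. The Jacobian there has norm at most $\theta$ for $|\cdot|_{\boldsymbol\xi^*}$. The error bound follows from $\|W\|\le1$ and $\operatorname{dist}(0,\boldsymbol\xi^*)\le\operatorname{artanh}r$. ∎

### 4.2. Real symmetric matrices

In this subsection all vectors are real.

**Theorem 4.2.** *Let $M$ be real symmetric and let $D$ be its diagonal. Suppose that*
$$\theta=\tfrac{2}{\sqrt3}\,\|\mathbf g_i\|\|\Delta\|<1 .$$
*Then $\mathbf h$ has a real fixed point $\mathbf x^*$ with $\|\mathbf x^*\|\le\theta\sqrt3$, stable with rate $\theta$. It attracts every real $\mathbf x\in X$ with $\|\mathbf x\|\le\sqrt3$, and*
$$\|\mathbf x^{(k)}-\mathbf x^*\|\le\frac{2\theta^{k+1}}{1-\theta}.$$

*Proof.* We show that $\mathbf h$ contracts the Riemannian metric
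$$|\mathbf y|_{\mathbf x}=\frac{\|A\mathbf y\|}{E(\mathbf x)^2},\qquad E(\mathbf x)=3-\|\mathbf x\|^2 .$$
Rescale so that $\|\Delta\|=\sqrt3/2$. Then $\sum_jG_{ji}^2=\theta^2$. For a given $\mathbf x$, write
$$E=E(\mathbf x),\qquad N=\|\mathbf z\|^2=4-E,\qquad\varphi=\tfrac34+\lambda^2,\qquad m=\|\mathbf h(\mathbf x)\|^2/\theta^2 .$$

First we bound the image. The number $m=\theta^{-2}\sum_{j\ne i}G_{ji}^2w_j^2$ is a weighted average of the $w_j^2$. By Lemma A.1, each of them is at most $3-\varphi E$. Thus
$$m\le3-\varphi E. \tag{4.2}$$
In particular, $\mathbf h$ maps the ball $\|\mathbf x\|\le\sqrt3$ into $K=\{\mathbf x\in X:\|\mathbf x\|\le\theta\sqrt3\}$.

Next we bound the derivative. Let $L=(\lambda-\Delta)S$, and let $\Pi$ be the orthogonal projector onto $\mathbf z^\perp$. Since $\Delta_{jj}=0$, we have $\|(\lambda-\Delta)\mathbf e_j\|^2=\lambda^2+\|\Delta\mathbf e_j\|^2\le\varphi$, and so $\|L\|_F^2\le\theta^2\varphi$. By symmetry, $L^T\mathbf z=S(\lambda-\Delta)\mathbf z=\mathbf h(\mathbf x)$. Therefore
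$$\|\Pi L\|_F^2=\|L\|_F^2-\frac{\|L^T\mathbf z\|^2}{N}\le\theta^2\Big(\varphi-\frac mN\Big).$$
For $\mathbf y\in X$, the vector $A\mathbf h'(\mathbf x)\mathbf y=\mathbf w'(\mathbf x)\mathbf y$ lies in $X$. By (3.2), its image under $\Pi$ is $\Pi LA\mathbf y$. Lemma 3.2 now gives
$$\|A\mathbf h'(\mathbf x)\mathbf y\|^2\le\theta^2(\varphi N-m)\,\|A\mathbf y\|^2 . \tag{4.3}$$

Now let $\mathbf x\in K$, so that $E>0$, and put $t=(3-m)/E$. By (4.2), $t\ge\varphi$. Hence
$$\varphi N-m\le t(4-E)-(3-tE)=4t-3\le t^4,$$
where the last step is $t^4-4t+3=(t-1)^2(t^2+2t+3)\ge0$. Since $\|\mathbf h(\mathbf x)\|^2\le m$, we also have $0<t\le E(\mathbf h(\mathbf x))/E(\mathbf x)$. Inserting these bounds in (4.3) yields
$$|\mathbf h'(\mathbf x)\mathbf y|_{\mathbf h(\mathbf x)}\le\theta\,|\mathbf y|_{\mathbf x}. \tag{4.4}$$

Define the distance on $K$ as the infimum of the lengths of paths in $K$. It is equivalent to the Euclidean distance, because $K$ is compact and convex and $E>0$ on $K$. By (4.4), $\mathbf h$ is a $\theta$-contraction of $K$. Banach's theorem gives a fixed point $\mathbf x^*$ that attracts all of $K$. Inequality (4.4) at $\mathbf x^*$ shows that it is stable with rate $\theta$.

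Finally, $E\le3$ and $\|S\|\le\theta$ give $\|\mathbf x-\mathbf x'\|\le9\theta\operatorname{dist}(\mathbf x,\mathbf x')$. We have $\|A\mathbf x^{(1)}\|=\|\Delta\mathbf e_i\|\le\sqrt3/2$, and $E\ge9/4$ on the segment from $0$ to $\mathbf x^{(1)}$. So $\operatorname{dist}(0,\mathbf x^{(1)})\le8\sqrt3/81$, and
$$\|\mathbf x^{(k)}-\mathbf x^*\|\le9\theta\cdot\frac{\theta^k}{1-\theta}\cdot\frac{8\sqrt3}{81}\le\frac{2\theta^{k+1}}{1-\theta}.\qquad∎$$

The quantity $\|\mathbf g_i\|$ involves all the gaps. The next theorem needs only the smallest one, and only one vanishing diagonal entry of $\Delta$.

**Theorem 4.3.** *Let $D$ be real, and let $\Delta$ be real symmetric with $\Delta_{ii}=0$. Suppose that*
$$\theta=\frac{3\|\Delta\|}{2\gamma_i}<1 .$$
*Then $\mathbf h$ has a real fixed point $\mathbf x^*$ with $\|\mathbf x^*\|^2\le\frac32\theta^2$, stable with rate $\theta$. It attracts every real $\mathbf x\in X$ with $\|\mathbf x\|^2\le3/2$, and*
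$$\|\mathbf x^{(k)}-\mathbf x^*\|\le2\theta^{k+1}.$$

*Proof.* Rescale so that $\|\Delta\|=2/3$. Then $\|S\|=\theta$. Put
$$E(\mathbf x)=\tfrac32-\|\mathbf x\|^2,\qquad\psi(\lambda)=\tfrac23+3\lambda^2 .$$
When $E(\mathbf x)\ge0$, Lemma A.2 gives $\|\mathbf w(\mathbf x)\|^2\le\frac32-\psi(\lambda)E(\mathbf x)$. Consequently
$$\|\mathbf h(\mathbf x)\|^2\le\tfrac32\theta^2,\qquad E(\mathbf h(\mathbf x))\ge\psi(\lambda)E(\mathbf x). \tag{4.5}$$
By Brouwer's theorem there is a fixed point $\mathbf x^*$ with $\|\mathbf x^*\|^2\le\frac32\theta^2$. Since $E(\mathbf x^*)>0$, (4.5) forces $\psi(\lambda^*)\le1$, that is, $|\lambda^*|\le1/3$.

Let $\mathbf u=\mathbf z^*/\|\mathbf z^*\|$ and $\Pi=I-\mathbf u\mathbf u^T$. Define $V(\mathbf y)=\|\Pi A\mathbf y\|^2$ on $X$. This form is positive definite by Lemma 3.2. The fixed point equation gives $A\mathbf u=(\lambda^*-\Delta)\mathbf u$. Using $\theta\|A\mathbf y\|\ge\|\mathbf y\|$ and $\theta<1$, we obtain
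$$\theta^2V(\mathbf y)=\theta^2\|A\mathbf y\|^2-\theta^2(\mathbf u^TA\mathbf y)^2\ge\|\mathbf y\|^2-\big(\mathbf u^T(\Delta-\lambda^*)\mathbf y\big)^2 .$$
Take $\mathbf y=\mathbf x-\mathbf x^*$. By (3.1), $V(\mathbf h(\mathbf x)-\mathbf x^*)=\|\Pi(\Delta-\lambda)\mathbf y\|^2$. Lemma A.3 with $\mu=\lambda^*$ therefore gives
$$V(\mathbf h(\mathbf x)-\mathbf x^*)\le\theta^2\psi(\lambda)\,V(\mathbf x-\mathbf x^*). \tag{4.6}$$

The factor $\psi(\lambda)$ may exceed $1$, but the same factor appears in (4.5). Hence the ratio $V(\mathbf x-\mathbf x^*)/E(\mathbf x)$ is multiplied by at most $\theta^2$ at each step, as long as $E>0$. An orbit starting in $\{E\ge0\}$ lies in $\{0<E\le3/2\}$ from its first step on, so it converges to $\mathbf x^*$.

Linearizing (4.6) at $\mathbf x^*$, and using $\psi(\lambda^*)\le1$, gives $V(\mathbf h'(\mathbf x^*)\mathbf y)\le\theta^2V(\mathbf y)$. So $\mathbf x^*$ is stable with rate $\theta$.

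For the orbit of $0$ we have $V(-\mathbf x^*)\le\|\mathbf w(\mathbf x^*)\|^2\le3/2$ and $E(\mathbf x^{(k)})\le E(0)$. Thus $V(\mathbf x^{(k)}-\mathbf x^*)\le\frac32\theta^{2k}$. Lemma 3.2 and $\|\mathbf z^*\|^2\le5/2$ then give $\|\mathbf x^{(k)}-\mathbf x^*\|^2\le\frac{15}{4}\theta^{2k+2}$. ∎

### 4.3. The full spectrum

It remains to exclude that two columns converge to the same eigenvector. As in [1], we do this by deforming $\Delta$ to zero.

**Theorem 4.4.** *Suppose that each index $i$ satisfies the hypothesis of one of Theorems 4.1–4.3. Then $Z^{(k)}$ converges linearly to an asymptotically stable fixed point $Z^*$ of $F$. The matrix $Z^*$ has full rank, and $M$ has $n$ simple eigenvalues.*

*Proof.* Convergence and stability hold column by column. The map $F$ takes its values among matrices with unit diagonal, so perturbations of the diagonal add only zero eigenvalues to its Jacobian.

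Replace $\Delta$ by $\varepsilon\Delta$ with $\varepsilon\in[0,1]$. The hypotheses still hold, and the error bounds are uniform in $\varepsilon$. The iterates are polynomials in $\varepsilon$. Hence the limit of the $i$-th column is continuous in $\varepsilon$, and so is its eigenvalue $\mu_i(\varepsilon)$. This eigenvalue is simple by Lemma 3.1.

For $i\ne j$, the set of $\varepsilon$ with $\mu_i(\varepsilon)=\mu_j(\varepsilon)$ is closed. It is also open, because a sufficiently small disk around a simple eigenvalue contains exactly one eigenvalue of every sufficiently close matrix. It does not contain $0$, so it is empty. The columns of $Z^*$ thus belong to distinct eigenvalues. ∎

We can now state the replacements for (1.1).

**Corollary 4.5.** *Let $\kappa=\|G\|\|\Delta\|$. The conclusions of Theorem 4.4 hold in each of the following cases.*

*(a) $\kappa<1/2$. With $r=2\kappa/(1+\sqrt{1-4\kappa^2})$, we then have $\|Z^*-I\|\le r<1$, and $Z^*$ is the only fixed point with $\|Z-I\|<1/r$.*

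*(b) $M$ is real symmetric, $D$ is its diagonal, and $\kappa<\sqrt3/2$. Then $Z^*$ is the only fixed point whose $i$-th column is within distance $\sqrt3$ of $\mathbf e_i$ for every $i$.*

*Proof.* By (2.1), Theorem 4.1 with $W=I$ applies to every column in case (a), and Theorem 4.2 does in case (b). Every fixed point of $F$ has unit diagonal, so uniqueness follows from the basins of attraction in those theorems. In case (b) all fixed points are real, because $M$ is real with simple real spectrum.

It remains to bound $Z^*-I$ in case (a). We have $Z^*-I=G\circ Y$, where the columns of $Y$ are the vectors $\mathbf w(\mathbf x^*)$. By the estimate preceding (4.1), these have norm at most $\|\Delta\|(1+r^2)$. For any $\mathbf v$, the Cauchy–Schwarz inequality gives
$$\|(G\circ Y)\mathbf v\|^2\le\sum_j\Big(\sum_k|G_{jk}|^2\Big)\sum_k|Y_{jk}|^2|v_k|^2\le\kappa^2(1+r^2)^2\|\mathbf v\|^2 .$$
Finally, $\kappa(1+r^2)=r$. ∎

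Under (1.1) we have $r<0.18$ and $1/r>5.6$. Part (a) therefore contains the existence, uniqueness and convergence statement of [1].

### 4.4. Explicit examples

The following examples show that none of the three constants can be increased. The matrix in (b) and its loss of stability are taken from [1].

**Proposition 4.6.**

*(a) For every $D$, every $i$ and every $\kappa>1/2$, there is a $\Delta$ with $\|\Delta\|=\kappa\gamma_i$ for which $\|\mathbf x^{(k)}\|\to\infty$. For $n=2$ it satisfies $\|G\|\|\Delta\|=\kappa$. The radii $r$ and $1/r$ and the rate $\theta$ in Theorem 4.1 are also best possible.*

*(b) For $\sqrt3/2<\varepsilon<1$, there is a real symmetric $M$, with $D$ its diagonal and $\|G\|\|\Delta\|=\|\mathbf g_1\|\|\Delta\|=\varepsilon$, for which IPT does not converge.*

*(c) For $2/3<\varepsilon<\sqrt3/2$, there is a real symmetric $M$, with $D$ its diagonal and $\|\Delta\|=\varepsilon\gamma_1$, for which $\mathbf f_1$ has unbounded orbits starting arbitrarily close to $\mathbf e_1$. The orbit of $\mathbf e_1$ itself converges to an unstable fixed point.*

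*Proof.* (a) Choose $j$ with $|d_j-d_i|=\gamma_i$, and let
$$\Delta=\kappa(d_j-d_i)(\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T).$$
Then $\mathbf h(t\mathbf e_j)=\kappa(1+t^2)\mathbf e_j$. If $\kappa>1/2$, each step increases a real $t$ by at least $\kappa-1/(4\kappa)>0$. If $\kappa<1/2$, then $\theta=2\kappa$, and both $r\mathbf e_j$ and $r^{-1}\mathbf e_j$ are fixed points. For the rate, take $\Delta=\kappa(d_j-d_i)(\mathbf e_i\mathbf e_i^T-\mathbf e_j\mathbf e_j^T)$, which gives $\mathbf h(t\mathbf e_j)=2\kappa t\,\mathbf e_j$.

(b) Let
$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D=\operatorname{diag}(0,1),\qquad\Delta=\varepsilon\sigma .$$
In the first column, $\lambda$ evolves by $\lambda\mapsto\lambda^2-\varepsilon^2$, starting from $0$. This map sends $[-\varepsilon^2,0]$ injectively into itself. Its only fixed point there is $-\ell$, where $\ell=(\sqrt{1+4\varepsilon^2}-1)/2$, and the multiplier is $-2\ell<-1$. An orbit can converge to this repelling point only by landing on it. Injectivity rules that out.

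(c) Let $D=\operatorname{diag}(0,1,1+\delta,1+2\delta)$ and $\Delta=\varepsilon(\sigma\oplus\sigma)$. Now $\ell>1/3$, so we can choose $\delta$ with $0<2\delta<\varepsilon+\ell-1$. Start from $\mathbf x=\tau(\mathbf e_3+\mathbf e_4)$ with $\tau$ real.

The second coordinate follows the recursion in (b), independently of the others. So $\lambda\le0$ at every step, and $\lambda\to-\ell$ by Theorem 4.2 applied to the $2\times2$ block. The last two coordinates evolve by
$$x_3\mapsto\frac{\lambda x_3-\varepsilon x_4}{1+\delta},\qquad x_4\mapsto\frac{\lambda x_4-\varepsilon x_3}{1+2\delta}.$$
They always have a common sign. At each step $\min(|x_3|,|x_4|)$ is multiplied by at least $(\varepsilon+|\lambda|)/(1+2\delta)$, which tends to a limit greater than $1$. So the orbit is unbounded whenever $\tau\ne0$. The same argument with $\lambda=-\ell$ shows that the limit of the orbit with $\tau=0$ is unstable. ∎

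For real $D$, the first matrix in (a) is real with zero diagonal, and the second is real symmetric. Thus neither symmetry nor the condition on the diagonal can be dropped from Theorems 4.2 and 4.3.

## 5. Test matrices

The experiments in [1] use two families with $d_j=j$, so that $\gamma_i=1$. We compare the parameter ranges covered by the theory.

The dense family has $\Delta=\varepsilon R$, where the entries of $R$ are uniform in $[0,1]$. Since $\|R\|$ is typically of order $n$, condition (1.1) requires $\varepsilon=O(1/n)$. In Theorem 4.1 take $W_{jj}=|j-i|^{-1/2}$ for $j\ne i$. For every $R$ with entries bounded by $1$ in modulus,
$$\|W\Delta W\|\le\|W\Delta W\|_F\le\varepsilon\sum_jW_{jj}^2\le\varepsilon(3+2\ln n).$$
So IPT converges to a full eigenbasis whenever $\varepsilon<1/(6+4\ln n)$. This covers the benchmark value $\varepsilon=0.01$ for all $n\le10^{10}$.

The tridiagonal family has off-diagonal entries $\varepsilon>0$, so $\|\Delta\|<2\varepsilon$. As $n\to\infty$, we have $\|G\|\to\pi$ and $\|\Delta\|\to2\varepsilon$, and (1.1) covers only $\varepsilon\lesssim0.027$. Theorems 4.3 and 4.4 give the full eigendecomposition for all $\varepsilon\le1/3$ and all $n$. The failure reported numerically in [1] occurs near $\varepsilon=0.5$.

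## 6. Discussion

The optimal constant in the convergence theorem of [1] is $1/2$ for general matrices, and $\sqrt3/2$ for real symmetric matrices partitioned along their diagonal. The two extremal examples fail in different ways. In the first, two eigenvectors merge. In the second, the eigenvectors stay well separated and the iteration loses stability by period doubling.

Two questions remain open. First, the proofs of Theorems 4.2 and 4.3 use that $\lambda$ is real along the orbit. For complex Hermitian matrices with $D$ the diagonal of $M$, our results therefore place the best constant in (1.1) only in the interval $[1/2,\sqrt3/2]$.

Second, the constant $2/3$ is optimal for a single eigenvector, but the example in Proposition 4.6(c) contains other gaps much smaller than $\gamma_1$. For the full spectrum of a real symmetric matrix with $D$ its diagonal, the best constant $c$ in the condition $\|\Delta\|<c\min_i\gamma_i$ lies in $[2/3,\sqrt3/2]$. We have not determined it.

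## Appendix A. Additional lemmas for Section 4

Here $\Delta$ is real symmetric and all vectors are real. In the first two lemmas, $\mathbf x\in X$, the quantities $\mathbf z$, $\lambda$ and $\mathbf w=\mathbf w(\mathbf x)$ are those of Section 3, and $N=\|\mathbf z\|^2$.

**Lemma A.1.** *Let $\|\Delta\|\le\sqrt3/2$, $j\ne i$ and $\Delta_{ii}=\Delta_{jj}=0$. Then*
$$w_j^2\le3-\big(\tfrac34+\lambda^2\big)\big(3-\|\mathbf x\|^2\big).$$

*Proof.* Put $\varphi=\frac34+\lambda^2$. For real $a,b$, consider
$$\mathbf v=a(\lambda+\Delta)\mathbf e_i+b(\lambda-\Delta)\mathbf e_j=\lambda(a\mathbf e_i+b\mathbf e_j)+\Delta(a\mathbf e_i-b\mathbf e_j).$$
The two terms on the right are orthogonal, because
$$(a\mathbf e_i+b\mathbf e_j)^T\Delta(a\mathbf e_i-b\mathbf e_j)=a^2\Delta_{ii}-b^2\Delta_{jj}=0 .$$
So $\|\mathbf v\|^2\le\varphi(a^2+b^2)$. On the other hand, $\mathbf v^T\mathbf z=2\lambda a+bw_j$. Choosing $(a,b)=(2\lambda,w_j)$ and applying the Cauchy–Schwarz inequality gives $4\lambda^2+w_j^2\le\varphi N$. Since $4\lambda^2=4\varphi-3$, this reads $w_j^2\le3-\varphi(4-N)$. ∎

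**Lemma A.2.** *Let $\|\Delta\|\le2/3$, $\Delta_{ii}=0$ and $E=\frac32-\|\mathbf x\|^2\ge0$. Then*
$$\|\mathbf w\|^2\le\tfrac32-\big(\tfrac23+3\lambda^2\big)E .$$

*Proof.* The claim is unchanged when $\Delta$ is replaced by $-\Delta$, so assume $\lambda\le0$. Put $p=\frac23+|\lambda|$. The matrix $B=\frac23-\Delta$ is positive semidefinite, with $\mathbf e_i^TB\mathbf e_i=\frac23$ and $\mathbf e_i^TB\mathbf z=p$. The Cauchy–Schwarz inequality for $B$ gives $\mathbf z^TB\mathbf z\ge\frac32p^2$, that is, $\mathbf z^T\Delta\mathbf z\le\frac23N-\frac32p^2$. Therefore
$$\|\mathbf w\|^2=\lambda^2N+2|\lambda|\,\mathbf z^T\Delta\mathbf z+\|\Delta\mathbf z\|^2\le p^2(N-3|\lambda|)=p^2\big(\tfrac92-3p-E\big).$$
It follows that
$$\tfrac32-\|\mathbf w\|^2\ge p^2E+\tfrac32(p-1)^2(2p+1)\ge\big(p^2+2(p-1)^2\big)E,$$
where we used $E\le\frac32$ and $2p+1\ge2$. Finally, $p^2+2(p-1)^2=\frac23+3\lambda^2$. ∎

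**Lemma A.3.** *Let $\|\Delta\|\le2/3$ and $|\mu|\le1/3$. Let $\mathbf u$ be a unit vector and $\Pi=I-\mathbf u\mathbf u^T$. Then, for every real number $\lambda$ and every vector $\mathbf y$,*
$$\|\Pi(\Delta-\lambda)\mathbf y\|^2\le\big(\tfrac23+3\lambda^2\big)\Big(\|\mathbf y\|^2-\big(\mathbf u^T(\Delta-\mu)\mathbf y\big)^2\Big).$$

*Proof.* The right side is concave in $\mu$, so it suffices to treat $\mu=\pm1/3$. Changing the signs of $\Delta$ and $\lambda$ exchanges these two cases, so take $\mu=-1/3$.

Put $\Gamma=\Delta+\frac13$ and $\eta=\lambda+\frac13$. The spectrum of $\Gamma$ lies in $[-\frac13,1]$, and on this interval $(1-s)^2\le2(1-s^2)$. Hence $\rho=\|\mathbf y\|^2-\|\Gamma\mathbf y\|^2$ is nonnegative and $\|(I-\Gamma)\mathbf y\|^2\le2\rho$. Since $\Delta-\lambda=(1-\eta)\Gamma-\eta(I-\Gamma)$, we get
$$\|\Pi(\Delta-\lambda)\mathbf y\|^2\le\Big(|1-\eta|\,\|\Pi\Gamma\mathbf y\|+|\eta|\sqrt{2\rho}\Big)^2\le\big((1-\eta)^2+2\eta^2\big)\big(\|\Pi\Gamma\mathbf y\|^2+\rho\big).$$
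The first factor on the right equals $\frac23+3\lambda^2$, and the second equals $\|\mathbf y\|^2-(\mathbf u^T\Gamma\mathbf y)^2$. ∎
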